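# A Pseudo-Polynomial Algorithm for the Knapsack Problem with Random Conflicts, When Density Times Solution Size Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for the Knapsack Problem with Conflict Graph (KPCG) are usually tested by attaching a random conflict graph to a given set of items. We analyze this model with worst-case items. Profits, weights and capacity are arbitrary integers, and each pair of items is then put in conflict independently, with probability at most δ. Let k be the largest number of items that fit in the knapsack. We prove that, if kδ ≤ 10⁻⁷, an optimal solution can be found with high probability in expected pseudo-polynomial time, although the conflict graph may have polynomially large degrees and linear treewidth. Under the same condition we obtain a fully polynomial approximation scheme that succeeds with high probability. For every δ < 1, the exact algorithm needs only an additional factor $(1-\delta)^{-O(k^2)}$. A second algorithm always returns a provably optimal solution and, if kδ ≤ 1/100, takes expected time quasi-polynomial in the number of items and the capacity.

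**Keywords:** Knapsack Problem, Conflict Graph, Random Graphs, Core Algorithms, Average-Case Analysis.

## 1 Introduction

In the *Knapsack Problem with Conflict Graph* (KPCG), some pairs of items may not be packed together. An instance consists of a set $V=\{1,\dots,n\}$ of items with positive integer profits $p_i$ and weights $w_i$, an integer capacity $c$, and a graph $G$ on $V$. A set of items is *stable* if it contains no edge of $G$. The task is to find a stable set of weight at most $c$ with the largest profit. We assume $n\ge2$ and $w_i\le c$ for all $i$.

Without conflicts, dynamic programming solves the problem in time $O(nc)$. With conflicts, the problem is strongly NP-hard. The instances on which exact methods are compared lie between these extremes. Bettinelli, Cacchiani and Malaguti [6] take weights from bin packing instances, add random or correlated profits, and draw a random conflict graph of prescribed density. In their experiments the difficulty changes by orders of magnitude with capacity and density, and it also depends on the correlation.

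This raises the question of how many random conflicts a knapsack instance can absorb before it loses its pseudo-polynomial solvability. We show that *every* instance can absorb a conflict density of a small constant divided by the number $k$ of items that fit. Such conflicts are far from negligible. For $k=\sqrt n$, the average degree is of order $\sqrt n$, and a fixed set of $k$ items is stable only with probability $e^{-\Theta(\sqrt n)}$.

The proof rests on a structural result. Without looking at $G$, one can list $(nc)^{O(1)}$ sets of $O(k)$ items, called *cores*, so that with high probability some core contains an optimal solution. A core induces a graph with small components, and is therefore easy to solve. The difficulty is to find the cores when the items are adversarial. Profit-over-weight ratios, for example, may all be equal.

Section 1.1 discusses earlier work and Section 1.2 states the results. Section 2 presents the pseudo-polynomial algorithm, and Section 3 the algorithm that proves optimality. Section 4 examines the assumptions.

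### 1.1 Literature review

The KPCG goes back to Yamada et al. [25]. Branch-and-Bound algorithms are due to Sadykov and Vanderbeck [22], Bettinelli et al. [6] and Coniglio et al. [8]; see also Montemanni and Smith [18]. These methods are assessed experimentally.

Running time guarantees have come from graph structure. Pferschy and Schauer [19, 20] give pseudo-polynomial algorithms and approximation schemes for graphs of bounded treewidth, chordal graphs and weakly chordal graphs. Gurski and Rehs [12] treat bounded clique-width. Doron-Arad and Shachnai [10] study approximability on bipartite and perfect graphs. These results do not cover the random graph $G(n,\delta)$, whose treewidth and clique-width are linear for $(1+\varepsilon)/n\le\delta\le1/2$ (Lee et al. [15]).

Probabilistic analyses usually draw the numbers at random. This is the case in Beier and Vöcking [4] for the knapsack problem, in Dey et al. [9] and Borst et al. [7] for integer programs with a fixed number of constraints, and in Gamarnik et al. [11] for weighted stable sets. Reichman and Shinkar [21] show that the stable set problem remains hard on random subgraphs of worst-case graphs. To our knowledge, no earlier pseudo-polynomial algorithm handles arbitrary items together with random conflict graphs of linear treewidth.

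We borrow several ideas. Solving a knapsack problem on a small core is due to Balas and Zemel [2]. Section 2.1 uses the one-inclusion rule of Haussler et al. [13]. The two lemmas of Section 2.2 adapt the replacement argument of McDiarmid [17] and the domination argument of Liggett et al. [16]. The word *container* is taken from [3, 23]. The potential function in Section 3 is the one with which Alon et al. [1] disambiguate partial concept classes. Their construction has quasi-polynomial size, and they show that polynomial size is impossible for general classes. Our polynomial bound comes from a different argument, which uses the randomness of $G$.

### 1.2 Model and results

The profits, weights and capacity are fixed first. Then each pair of items becomes an edge of $G$ independently, with probability at most $\delta<1$. The probabilities may differ between pairs, and the algorithms know only $\delta$. Thus $G$ may be $G(n,\delta)$ or a random subgraph of any fixed graph.

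Let $k$ be the largest cardinality of a set of weight at most $c$. The results also hold for any smaller $k\ge1$, if only solutions with at most $k$ items are considered. Running times omit a factor polynomial in the input length. Probabilities and expectations refer to $G$ and to the random choices of the algorithm.

**Theorem 1.** *There is a randomized algorithm for the KPCG that always returns a feasible solution, and returns an optimal one with probability $1-O(n^{-2})$. Its expected running time is*

1. *$(nc)^{O(1)}$, if $k\delta\le10^{-7}$;*
2. *$(nc)^{O(1)}(1-\delta)^{-O(k^2)}$, for all $k$ and all $\delta<1$.*

This algorithm does not certify its answer. The next one does.

**Theorem 2.** *There is a deterministic algorithm that returns an optimal solution of the KPCG for every conflict graph. If $k\delta\le1/100$, its expected running time is $(nc)^{O(\log^2n)}$.*

**Corollary 3.** *Let $k\delta\le10^{-7}$, and let the weights and the capacity be arbitrarily large.*

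1. *For $0<\varepsilon<1$, a feasible solution with at least $1-\varepsilon$ times the optimal profit can be found with probability $1-O(n^{-2})$ in expected time $(n/\varepsilon)^{O(1)}$.*
2. *Suppose instead that the profits are independent random numbers in $[0,1]$, independent of $G$, with densities at most $\phi$. Then an optimal solution can be found with probability $1-O(1/n)$ in expected time $(n\phi)^{O(1)}$.*

All implied constants are absolute. We have not optimized them, and we make no claim about practical speed.

## 2 Random core algorithm

Replace $p_i$ by $2^np_i+2^{n-i}$. Distinct sets now have distinct profits, and the unique optimal solution $S^*=S^*(G)$ is optimal for the original profits too. Figure 1 collects the notation.

> - $p(S)$, $w(S)$: total profit and total weight of $S$;
> - *state* of $S$: the pair $(|S|,w(S))$;
> - $W=(n+1)(nc+1)$: an upper bound on the number of states;
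> - $\mathrm{Opt}(Z)$: the family of sets $T\subseteq Z$ that have the largest profit among the subsets of $Z$ with the same state, conflicts being ignored;
> - $Z_\gamma$: a random set containing each item independently with probability $\gamma$;
> - $G[C]$: the subgraph induced by $C$;
> - $S+y$, $S-y$: the sets $S\cup\{y\}$ and $S\setminus\{y\}$;
> - $\log$: the logarithm to base 2.

*Figure 1: Notation.*

The family $\mathrm{Opt}(Z)$ has at most $W$ members and is computed by dynamic programming in time $W^{O(1)}$. The only property of $S^*$ that we use is:

$$|S^*|\le k,\ \text{ and } S^* \text{ is the most profitable stable set with its state.}\tag{1}$$

An *exchange* for a set $C$ is a pair $(A,B)$ such that $A\subseteq C$ and $B\subseteq V\setminus C$ have the same state, and $p(B)>p(A)$. A set $Z$ is *consistent* with $C$ if $C\cap Z\in\mathrm{Opt}(Z)$. Equivalently, no exchange for $C$ has $A\cup B\subseteq Z$. Hence

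$$\text{every subset of a set consistent with } C \text{ is consistent with } C.\tag{2}$$

The *robustness* of $C$ is
$$\nu(C)=\Pr(Z_{1/2}\text{ is consistent with }C).$$
It does not depend on $G$. Since every set disjoint from $C$ is consistent with $C$, we have $\nu(C)\ge2^{-|C|}$.

We first record that small cores are easy to solve.

**Lemma 4.** *Let $C$ be chosen independently of $G$, with $|C|\delta\le0.16$. The most profitable stable subsets of $C$ for all states can be computed in expected time $W^{O(1)}$.*

*Proof.* Enumerate the stable sets of each component of $G[C]$, and combine the components by dynamic programming over the states. Let $m=|C|$. Every component has a spanning tree, so the expected number of subsets examined is at most
$$\sum_{s\ge1}\binom ms s^{s-2}\delta^{s-1}2^s\le2em\sum_{s\ge1}(2em\delta)^{s-1}=O(m).\qquad\square$$

### 2.1 Sampling scheme

The algorithm samples a set $Z$, picks $T\in\mathrm{Opt}(Z)$, and extrapolates $T$ to the items outside $Z$.

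Call two sets *partners* if they differ in exactly one item. A nonempty family in which every member has at least $d$ partners has at least $2^d$ members. Indeed, split the family on an item on which two members differ, and apply induction to both parts.

For $U\subseteq V$, order $\mathrm{Opt}(U)$ by repeatedly removing a member with the fewest remaining partners, breaking ties lexicographically. By the preceding observation, each member has at most $\log W$ partners later in the order.

For $T\subseteq Z$, the set $\mathrm{Extend}(Z,T)$ consists of $T$ and of some items $y\notin Z$. Such an item is included if and only if $T+y\in\mathrm{Opt}(Z+y)$, and $T$ either is not in $\mathrm{Opt}(Z+y)$ or precedes $T+y$ there. Figure 2 gives the complete sampling procedure, which takes time $W^{O(1)}$ and never reads $G$.

```
SampleCore
  1. draw γ uniformly from [1/4, 1/2], and draw Z as Z_γ
  2. draw T uniformly from Opt(Z)
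  3. K := Extend(Z, T)
  4. draw Z' as an independent copy of Z_{1/2}
  5. draw T' uniformly from Opt(Z')
  6. return K ∪ T'
```

*Figure 2: Sampling a core. The digits of γ can be generated on demand.*

The following theorem is proved at the end of Section 2.3.

**Theorem 5.** *Let $k\delta\le10^{-7}$ and $k\ge14\log W$. With probability at least $1-1/W$, the graph $G$ has the following property: SampleCore returns, with probability at least $W^{-78}$, a set of at most $6k$ items that contains $S^*(G)$.*

We begin by showing that Steps 1–3 can approximately recover any robust set.

**Lemma 6.** *Let $C\subseteq V$ and $\nu(C)=2^{-\ell}$. The set $K$ of Step 3 satisfies*
$$\Pr\big(|K\triangle C|\le3\ell+4\log W\big)\ge2^{-\ell}W^{-2}.$$

*Proof.* Let $f(\gamma)$ be the probability that $Z_\gamma$ is consistent with $C$. By (2), $f$ is non-increasing, so $f\ge2^{-\ell}$ on $[1/4,1/2]$.

Suppose that $Z$ is consistent with $C$ and that $T=C\cap Z$. Every item $y\in K\triangle C$ lies outside $Z$. Call it an error of the first kind if $Z+y$ is not consistent with $C$, and of the second kind otherwise. Let $e_1(Z)$ and $e_2(Z)$ count these errors, and set both to zero for inconsistent $Z$.

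Russo's formula gives
$$-f'(\gamma)=\sum_y\Pr(Z_\gamma-y\text{ is consistent and }Z_\gamma+y\text{ is not}).$$
Each event in the sum is independent of whether $y\in Z_\gamma$. Therefore $\mathbb E\,e_1(Z_\gamma)\le-(1-\gamma)f'(\gamma)$.

Now fix a consistent set $U$. An item $y\in U$ is an error of the second kind for $Z=U-y$ only if $(C\cap U)\triangle\{y\}$ comes after $C\cap U$ in the order of $\mathrm{Opt}(U)$. There are at most $\log W$ such items. Since $\Pr(Z_\gamma=U-y)=\frac{1-\gamma}{\gamma}\Pr(Z_\gamma=U)$, summing over $U$ gives $\mathbb E\,e_2(Z_\gamma)\le3f(\gamma)\log W$.

Draw $\gamma$ uniformly, and then draw $Z$ as $Z_\gamma$ conditioned on consistency. In this experiment, the mean number $\mu$ of errors satisfies
$$\mu\le4\int_{1/4}^{1/2}\frac34\cdot\frac{-f'(\gamma)}{f(\gamma)}\,d\gamma+3\log W\le3\ell+3\log W.$$
Also $\mu\le n$. By Markov's inequality, there are fewer than $\mu+1\le3\ell+4\log W$ errors with probability at least $1/(\mu+1)\ge1/W$.

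Removing the conditioning multiplies this probability by at least $2^{-\ell}$. Finally, Step 2 selects $T=C\cap Z$ with probability at least $1/W$. $\square$

### 2.2 From conflicts to deletions

Robustness is defined by deleting items independently. The next two lemmas compare random conflicts with such deletions.

**Lemma 7.** *Let $O\subseteq V$, let $\mathcal Y$ be a family of sets of at most $r$ items, and let $\gamma\le(1-\delta)^r$. Call $Y\in\mathcal Y$ clear if no edge of $G[Y]$ has an end in $O$. Then*
$$\Pr(\text{no }Y\in\mathcal Y\text{ is clear})\le\Pr(\text{no }Y\in\mathcal Y\text{ has }Y\cap O\subseteq Z_\gamma).$$

*Proof.* Write $O=\{o_1,\dots,o_q\}$, and assign each pair of items meeting $O$ to one of its ends in $O$. Take $Z_\gamma$ independent of $G$.

For $0\le j\le q$, define experiment $j$ as follows. A set $Y$ is tested at each $o_i\in Y$. For $i\le j$, it passes if no pair in $Y$ assigned to $o_i$ is an edge. For $i>j$, it passes if $o_i\in Z_\gamma$. The experiment succeeds if some $Y\in\mathcal Y$ passes all its tests. Tests at different items use disjoint sets of independent variables.

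Experiments $j-1$ and $j$ differ only at $o_j$. Condition on the variables used at the other items. The outcomes agree unless some member of $\mathcal Y$ passes all its other tests and every such member contains $o_j$. In that case experiment $j-1$ succeeds with probability $\gamma$. By considering one such member, experiment $j$ succeeds with probability at least $(1-\delta)^r\ge\gamma$.

Thus experiment $q$ is at least as likely to succeed as experiment $0$, which is the claim. $\square$

**Lemma 8.** *Let $0<\varepsilon<1$ and $|C|\delta\le\varepsilon^2/4$. The set of isolated vertices of $G[C]$ can be coupled with $Z_{1-\varepsilon}$ so that it contains $Z_{1-\varepsilon}\cap C$.*

*Proof.* Mark each item of $C$ independently with probability $\varepsilon/2$. Call an item *bad* if it is marked or is not isolated in $G[C]$. Fix $v\in C$. Let $\mathcal H$ be an event of positive probability that specifies which items of some subset of $C-v$ are bad.

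Fix $u\in C-v$, and condition on everything except the pair $uv$ and the mark of $u$. If $\mathcal H$ can occur with $uv$ an edge, then $\mathcal H$ occurs whenever $u$ is marked. In that case the conditional probability of $\mathcal H$ is at least $\varepsilon/2$, while that of the edge is at most $\delta$. Averaging gives $\Pr(uv\text{ is an edge}\mid\mathcal H)\le2\delta/\varepsilon$.

The mark of $v$ is independent of $\mathcal H$, so
$$\Pr(v\text{ is bad}\mid\mathcal H)\le\varepsilon/2+2|C|\delta/\varepsilon\le\varepsilon.$$
Revealing the bad items one at a time gives the coupling. $\square$

### 2.3 Robust containers

Throughout this section, $k\delta\le10^{-7}$. A set $C$ is a *container* for $G$ if $S^*\subseteq C$, every item of $C\setminus S^*$ has a neighbor in $S^*$, and $|C|\le2k$.

The set $S^*$ is itself a container, but we only know that its robustness is at least $2^{-k}$. We will show that some container has robustness $W^{-O(1)}$. The idea is to take the most robust container, approximate it by Lemma 6, and repair the approximation into a new container. If the first container were not robust enough, the new one would be more robust.

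Fix a set $K$ with $|K|\le6k$. Given $G$, define three sets:

- $M=S^*\setminus K$, the missing items;
- $F$, the lexicographically first maximal stable subset of those items of $K\setminus S^*$ that have no neighbor in $S^*$;
- $R$, the remaining items of $K\setminus S^*$ that have no neighbor in $S^*$.

We call $\tau(K,G)=(M,F,R)$ the *repair* of $K$.

More generally, let $\tau=(M,F,R)$ be any triple in which $M\subseteq V\setminus K$, $|M|\le k$, and $F,R$ are disjoint subsets of $K$. Put
$$C_\tau=(K\cup M)\setminus(F\cup R),\qquad D_\tau=M\cup F,$$
$$\nu_\tau=\Pr\big(D_\tau\cup(Z_{1/2}\setminus R)\text{ is consistent with }C_\tau\big).$$
If $\tau=\tau(K,G)$, then $C_\tau$ has all the properties of a container, except possibly the size bound.

**Lemma 9.** *For every triple $\tau$, with the convention $0^0=1$,*
$$\Pr(\tau(K,G)=\tau)\le(|F|\delta)^{|R|}\,\nu_\tau^{\,9}.$$
*If $|C_\tau|>2k$, this probability is also at most $(|F|\delta)^{|R|}(4k\delta)^k$.*

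*Proof.* Let $O=V\setminus(K\cup M)$, so that $C_\tau,F,R,O$ partition $V$. Let $I$ be the set of isolated vertices of $G[C_\tau]$. If $\tau(K,G)=\tau$, the following events occur.

(a) Every item of $R$ has a neighbor in $F$.

(b) Some subset of $C_\tau$ with at most $k$ items contains a neighbor of every other item of $C_\tau$.

(c) There is no exchange $(A,B)$ for $C_\tau$, with $A\subseteq I\cup M$ and $B\subseteq F\cup O$, such that no edge of $G[C_\tau\cup F\cup B]$ has an end in $O$.

Event (a) follows from the maximality of $F$. In (b), the subset is $S^*$; this also shows that $I\subseteq S^*$. An exchange as in (c) would therefore have $A\subseteq S^*$. Moreover $S^*\cup B$ would be stable, because an edge in it would have to lie in the stable set $S^*\cup F$. Then $(S^*\setminus A)\cup B$ would contradict (1).

Event (a) has probability at most $(|F|\delta)^{|R|}$. It depends only on pairs between $F$ and $R$, so it is independent of (b) and of (c).

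To bound the probability of (c), condition on $G[C_\tau]$. Apply Lemma 7 to the sets $C_\tau\cup F\cup B$, where $(A,B)$ ranges over the exchanges with $A\subseteq I\cup M$ and $B\subseteq F\cup O$. We have $|C_\tau\cup F|\le7k$ and $|B|=|A|\le7k$, so we may take $r=14k$ and $\gamma=1-2^{-9}$. With $Z_\gamma$ independent of $I$, this gives
$$\Pr(\mathrm c)\le\Pr\big(I\cup D_\tau\cup(Z_\gamma\cap O)\text{ is consistent with }C_\tau\big).$$
Since $7k\delta\le2^{-20}$, Lemma 8 applies with $\varepsilon=2^{-9}$. Together with (2), it yields
$$\Pr(\mathrm c)\le\Pr\big(D_\tau\cup(Z_\gamma\setminus R)\text{ is consistent with }C_\tau\big).$$
The set $Z_\gamma$ is distributed as the union of nine independent copies of $Z_{1/2}$. By (2), the last event implies the corresponding event for each copy. Hence $\Pr(\mathrm c)\le\nu_\tau^9$.

Finally, if $m=|C_\tau|>2k$, a union bound gives
$$\Pr(\mathrm b)\le2^m(k\delta)^{m-k}\le(4k\delta)^{m/2}\le(4k\delta)^k.\qquad\square$$

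There may be far more than polynomially many triples. The next lemma sums over all of them, using the bound $|\mathrm{Opt}(Z)|\le W$. Define
$$\Psi_\tau=\left(\frac{2^{|R|}}{\nu_\tau}\right)^{8}+2^{10k}\,\mathbf 1\big[|C_\tau|>2k\big],$$
and let $\Phi(K,G)=4^{-|D_\tau|}\Psi_\tau$ for $\tau=\tau(K,G)$. Triples with $\nu_\tau=0$ have probability zero by Lemma 9, and we ignore them. For $|K|>6k$, set $\Phi(K,G)=0$.

**Lemma 10.** *For every fixed set $K$, we have $\mathbb E_G\,\Phi(K,G)\le4W$.*

*Proof.* Let $|K|\le6k$. We first show that, for each fixed $R$,
$$\sum_{M,F}2^{-|D_\tau|}\nu_\tau\le W.\tag{3}$$
Let $Z=Z_{1/2}\setminus R$. The summand is the probability that $D_\tau\subseteq Z$ and that $Z$ is consistent with $C_\tau$. When this happens, $T=C_\tau\cap Z$ belongs to $\mathrm{Opt}(Z)$, and
$$M=T\setminus K,\qquad F=(K\cap Z)\setminus T.$$
Thus, for each outcome of $Z$, it happens for at most $W$ pairs $(M,F)$. This proves (3).

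Next we claim that
$$\Pr(\tau(K,G)=\tau)\,\Psi_\tau\le2\,(2^8|F|\delta)^{|R|}\,\nu_\tau.$$
For the first term of $\Psi_\tau$, use the first bound of Lemma 9. For the second term, use the geometric mean of the two bounds, together with $\nu_\tau^{9/2}\le\nu_\tau$ and $(4k\delta)^{k/2}\le2^{-10k}$.

The exponential series gives $|F|^{|R|}\le|R|!\,2^{|R|}e^{|F|/2}\le|R|!\,2^{|R|}2^{|D_\tau|}$. Therefore
$$\mathbb E_G\,\Phi(K,G)\le2\sum_{R\subseteq K}|R|!\,(2^9\delta)^{|R|}\sum_{M,F}2^{-|D_\tau|}\nu_\tau\le2W\sum_{r\ge0}\big(2^9|K|\delta\big)^r\le4W.\qquad\square$$

#### Proof of Theorem 5

Let $K$ be the random set of Step 3, which is independent of $G$. By Lemma 10 and Markov's inequality, with probability at least $1-1/W$ the graph satisfies
$$\mathbb E_K\,\Phi(K,G)\le4W^2.\tag{4}$$
Fix such a graph. Let $C$ be a container of maximum robustness, and write $\nu(C)=2^{-\ell}$. Since $S^*$ is a container, $\ell\le k$. Put $b=3\ell+4\log W$, so that $b\le4k$.

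Call $K$ *good* if
$$|K\triangle C|\le b\qquad\text{and}\qquad\Phi(K,G)\le8W^42^\ell.$$
By Lemma 6, the first condition holds with probability at least $2^{-\ell}W^{-2}$. By (4), the second fails with at most half that probability. Hence
$$\Pr(K\text{ is good})\ge2^{-\ell-1}W^{-2}.\tag{5}$$

Fix a good $K$. Then $|K\cup C|\le6k$, so the repair $\tau=\tau(K,G)=(M,F,R)$ is defined. Since $C$ is a container, $M\subseteq C\setminus K$ and $F\subseteq K\setminus C$. Thus $|D_\tau|\le b$, and
$$\Psi_\tau\le4^b\cdot8W^42^\ell=8W^{12}2^{7\ell}\le W^{14}2^{7\ell}\le2^{8k}.\tag{6}$$
In particular $\Psi_\tau<2^{10k}$. It follows that $|C_\tau|\le2k$, so $C_\tau$ is a container.

Write $2^{-|R|}\nu_\tau=2^{-\lambda}$. By (2),
$$\nu(C_\tau)\ge\Pr(Z_{1/2}\cap R=\emptyset)\,\Pr(Z_{1/2}\setminus R\text{ is consistent with }C_\tau)\ge2^{-\lambda}.$$
The choice of $C$ therefore implies $\ell\le\lambda$. On the other hand, $2^{8\lambda}\le\Psi_\tau$, so (6) gives
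$$8\lambda\le14\log W+7\ell\le14\log W+7\lambda.$$
Consequently $\ell\le\lambda\le14\log W$ and $b\le46\log W$.

Now consider Steps 4 and 5. The probability that $Z'$ contains $D_\tau$, avoids $R$, and is consistent with $C_\tau$ equals
$$2^{-|D_\tau|-|R|}\nu_\tau\ge2^{-b-\lambda}\ge W^{-60}.$$
Given this event, $T'=C_\tau\cap Z'$ with probability at least $1/W$. In that case $K\cup T'=K\cup M$. This set contains $S^*$ and is contained in $K\cup C$, so it has at most $6k$ items.

By (5), the overall probability is at least $\frac12W^{-16}\cdot W^{-61}\ge W^{-78}$. $\square$

### 2.4 Arbitrary densities and large coefficients

The cases not covered by Theorem 5 are handled by plain sampling.

**Proposition 11.** *Let $\delta<1$ and $\gamma=(1-\delta)^k/2$. With probability at least $1-1/W$, the graph $G$ is such that*
$$\Pr\big(S^*(G)\in\mathrm{Opt}(Z_\gamma)\big)\ge\gamma^{2k}W^{-2}.$$

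*Proof.* For $|S|\le k$, let $q_S=\Pr(S\in\mathrm{Opt}(S\cup Z_\gamma))$. Then $\Pr(S\in\mathrm{Opt}(Z_\gamma))=\gamma^{|S|}q_S$. These probabilities sum to at most $W$, so $\sum_Sq_S\le W\gamma^{-k}$.

Apply Lemma 7 with $O=V\setminus S$ to the family of sets that have the state of $S$ and a larger profit. If $S^*=S$, a clear member would be stable, contrary to (1). Hence
$$\Pr(S^*=S)\le\Pr\big(S\in\mathrm{Opt}(S\cup Z_{2\gamma})\big)\le q_S^2.$$
The second inequality follows from (2), since $Z_{2\gamma}$ can be coupled to contain two independent copies of $Z_\gamma$.

Thus $\mathbb E_G[1/q_{S^*}]\le W\gamma^{-k}$. By Markov's inequality, $q_{S^*}\ge\gamma^kW^{-2}$ with probability at least $1-1/W$. $\square$

*Proof of Theorem 1.* Suppose first that $k\delta\le10^{-7}$ and $k\ge14\log W$. Run SampleCore $W^{79}$ times and discard the cores with more than $6k$ items. Solve the others by Lemma 4, and return the best feasible set found. The expected time is $W^{O(1)}$. By Theorem 5, the failure probability is at most $1/W+e^{-W}$.

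In all other cases, draw $\lceil\gamma^{-2k}W^3\rceil$ copies of $Z_\gamma$, with $\gamma$ as in Proposition 11. Return the best feasible set in the resulting families $\mathrm{Opt}(Z_\gamma)$. The failure probability is again at most $1/W+e^{-W}$.

It remains to bound $\gamma^{-2k}$. If $k\delta\le10^{-7}$ and $k<14\log W$, then $\gamma\ge1/4$ and $\gamma^{-2k}\le W^{56}$. If $k\delta>10^{-7}$, then $(1-\delta)^{-k^2}\ge e^{10^{-7}k}$, and so
$$\gamma^{-2k}=4^k(1-\delta)^{-2k^2}=(1-\delta)^{-O(k^2)}.\qquad\square$$

*Proof of Corollary 3.* Besides (1), the arguments above use only two facts about the items. States are additive, include the cardinality, and take at most $W$ values. Sets with the same state are compared by an additive function without ties.

For the first claim, round the profits to $\lfloor np_i/(\varepsilon\max_jp_j)\rfloor$, as in Ibarra and Kim [14]. Let the state of a set be its cardinality and rounded profit, so that $W=(n+1)(\lfloor n^2/\varepsilon\rfloor+1)$ suffices. Within a state prefer smaller weight, breaking ties by an additive perturbation as before.

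Choose a feasible set of largest rounded profit, and let $S^*$ be the preferred stable set with its state. Then $S^*$ is feasible and satisfies the analogue of (1). The algorithm therefore finds a feasible set of largest rounded profit with the stated probability. Rounding loses at most $\varepsilon\max_jp_j$, which is at most $\varepsilon$ times the optimum.

For the second claim we use the isolation argument of [5]. Let $x=1/(n^2\phi)$. If the two best feasible sets differ in profit by at most $x$, then for some item $i$ the best sets with and without $i$ differ by at most $x$. Given $G$ and the other profits, this confines $p_i$ to an interval of length $2x$. The probability is thus at most $2n\phi x=2/n$. Otherwise, rounding the profits down to multiples of $x/n$ preserves the optimal set, and we proceed as in the first claim. $\square$

## 3 Proving optimality

The cores of Section 2 contain the optimum for most graphs. We now construct a longer list that works for all graphs. Let $h=\lceil\log W\cdot\log(n+1)\rceil$.

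**Proposition 12.** *Without reading $G$, one can list in time $W^{O(\log^2n)}$ pairs $(C,N)$ of disjoint sets, with $|N|\le h$, that have the following property. For every graph $G$, some listed pair satisfies $S^*\subseteq C$, and every item of $C\setminus S^*$ has a neighbor in $S^*\cup N$.*

*Proof.* For $T\subseteq Z\subseteq\{1,\dots,i-1\}$, let $\sigma_i(Z,T)$ count the sets $Y\subseteq\{i,\dots,n\}$ such that
$$T\cup Y'\in\mathrm{Opt}(Z\cup Y)\quad\text{for every }Y'\subseteq Y.$$
Such a set has $2^{|Y|}\le W$. Hence $\sigma_i(Z,T)\le2^h$, and it can be computed in time $2^hW^{O(1)}$. Clearly $\sigma_{i+1}(Z,T)\le\sigma_i(Z,T)$. We also have
$$\sigma_{i+1}(Z+i,T+i)+\sigma_{i+1}(Z+i,T)\le\sigma_i(Z,T).\tag{7}$$
Indeed, by (2), a set $Y$ counted by either term on the left is counted on the right. If $Y$ is counted by both, then $Y+i$ is counted on the right as well.

A *run* starts with $Z=T=\emptyset$ and scans the items in order. At item $i$, it proposes "in" if the first term of (7) is at least the second, and "out" otherwise. The run may overrule the proposal. If it does, it adds $i$ to $Z$, and also to $T$ when the final decision is "in". At the end it outputs the set $C$ of items decided "in", and $N=Z\setminus T$. We list the outputs of all runs that overrule at most $h$ times. There are at most $(n+1)^h$ such runs.

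Given $G$, consider the run that overrules in exactly two cases:

- the proposal is "out" and $i\in S^*$;
- the proposal is "in", $i\notin S^*$, and $i$ has no neighbor in $S^*\cup(Z\setminus T)$.

Its output has the required property, so it suffices to count the overrulings. At all times, $S^*\cup Z$ is stable and $T=S^*\cap Z$. By (1) and (2), $T\in\mathrm{Opt}(Z)$. Thus the empty set is counted, and $\sigma_i(Z,T)\ge1$. This quantity starts at no more than $2^h$ and never increases. By (7), each overruling at least halves it. Hence the run overrules at most $h$ times. $\square$

*Proof of Theorem 2.* If $k<h$, enumerate all sets of at most $k$ items, in time $W^{O(\log^2n)}$. Otherwise, process each pair $(C,N)$ of Proposition 12 as follows, where $m=|C|$.

If $m\le16k$, solve the problem on $C$ by the procedure of Lemma 4. It is correct for every graph. When $k\delta\le1/100$, we have $m\delta\le0.16$, so its expected time is $W^{O(1)}$.

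If $m>16k$, let $d(v)$ be the number of neighbors of $v$ in $C$. Add $\sum_{v\in N}d(v)$ to the sum of the $k$ largest values $d(v)$ with $v\in C$. If the total is below $m-k$, discard the pair. Otherwise, enumerate all subsets of $C$ with at most $k$ items.

The pair guaranteed by Proposition 12 is never discarded, so the best feasible set found is optimal.

It remains to bound the expected cost of the enumeration when $k\delta\le1/100$. The number of subsets of $C$ with at most $k$ items is at most
$$(em/k)^k\le(16e)^{m/16}\le e^{0.24m}.$$
If the pair is not discarded, there is a $k$-set $X\subseteq C$ such that at least $(m-k)/2\ge0.46m$ edges join $X\cup N$ to $C$. For fixed $X$, the expected number of such edges is at most $2km\delta\le0.02m$, because $|N|\le h\le k$. By the Chernoff bound, the probability for this $X$ is at most
$$(0.02e/0.46)^{0.46m}\le e^{-0.98m}.$$
The expected number of subsets enumerated for the pair is therefore at most $e^{0.24m}\cdot e^{-0.98m}\cdot e^{0.24m}\le1$. Summing over the list proves the theorem. $\square$

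## 4 The role of the assumptions

**Randomness.** Low density alone does not help. Take a stable set instance on $m$ vertices, with unit profits and weights and capacity $m$. Add $10^4m^2$ isolated items of weight $m$ and profit 1. The optimal value is unchanged and $k=m$, while $k$ times the edge density is below $10^{-7}$. For worst-case graphs, the problem thus remains strongly NP-hard in the range of Theorem 1. Our proofs also need the items to be fixed before the graph. They do not cover pricing problems whose profits are computed from the same conflict graph.

**The product $k\delta$.** Take unit profits and weights, $c=n$ and $\delta=d/n$, so that $k\delta=d$. Extending the first part of Theorem 1 to every constant would give a polynomial algorithm for maximum stable sets in $G(n,d/n)$ for every $d$. For large $d$ this is believed to be impossible. Wein [24] proves that low-degree polynomial algorithms asymptotically reach only half of the optimum.

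**The exponent $k^2$.** Take unit profits and weights, $\delta=1/2$ and $c=\lceil2\log n\rceil+1$. A bound $(nc)^{O(1)}2^{o(k^2)}$ in the second part of Theorem 1 would find a maximum clique of $G(n,1/2)$ in time $n^{o(\log n)}$. We know of no such algorithm. This observation and the previous one are barriers to improvement, not unconditional lower bounds.

## 5 Conclusion

Random conflicts of density up to a small constant times $1/k$ preserve, with high probability, the pseudo-polynomial solvability and the full approximability of every knapsack instance. In this range, no choice of weights and no correlation of profits with weights makes the problem harder than pseudo-polynomial.

Two questions remain open. The first is the largest value of $k\delta$ for which this holds. The second is whether optimality can also be certified in expected pseudo-polynomial time.
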